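# CoVaR-based portfolio selection with tail and interval stress events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the conditional value-at-risk of a portfolio when the stress event is a chosen asset falling into its lower tail, or into an interval of that tail. Normal returns are covered, but the chosen asset need not be normal. The problem is not convex. We prove that nevertheless, at every significance level $\beta\le 1/6$, it is solvable exactly when a certain constant is positive, the optimal portfolio is unique, and the minimal risk is a strictly convex function of the expected return. All efficient portfolios are found. We also characterize the level at which uniqueness first fails, which for normal returns can be below $0.27$.

## 1. Introduction

Is there a single best portfolio to hold against the distress of a given asset? In the model of Markowitz (1952) the investor chooses weights $x\in\mathbb R^n$ for returns $R$ with mean $\mu$ and covariance matrix $\Sigma>0$. With short-selling allowed, the problem is

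$$
\begin{cases}\operatorname{risk}(x)\to\min\\ x^{\mathrm T}\mu=E\\ x_1+\dots+x_n=1.\end{cases}\tag{1}
$$

A portfolio is **efficient** if no other portfolio is at least as good in both risk and expected return, and better in one of them.

Zalewska (2017, 2018) solved (1) for normal returns and the measure $\mathrm{CoVaR}^=$ of Adrian and Brunnermeier (2016), for which distress means a loss *exactly equal* to the value-at-risk. She asked what happens without normality, and for the other version of CoVaR. That version, $\mathrm{CoVaR}^\le$, conditions on a loss of *at least* the value-at-risk (Girardi and Ergün, 2013). It responds consistently to dependence, which $\mathrm{CoVaR}^=$ does not (Mainik and Schaanning, 2014).

The closest later work is that of Jaworski and Zalewska (2024). They prove that for normal returns and small enough $\beta$ a minimum-$\mathrm{CoVaR}^\le$ portfolio exists, and they relate it to the mean-variance portfolio. I could not consult their full text, and I claim no novelty for existence or for the reduction to one variable. That reduction is also an instance of three-fund separation, as in Simaan (1993) and Framstad (2011, 2026). Capponi and Rubtsov (2022) solve the corresponding problem for a conditional expected loss instead of a quantile. Pang et al. (2022) treat equality-type events for several assets.

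The objective of this paper is to establish the remaining conclusions of Zalewska's theorem for tail and interval events: uniqueness, the shape of the frontier and the efficient set. To my knowledge these are new already for normal returns. The difficulty is that the risk has no closed form and is not convex. We recall the known case first, then state the results and give examples.

## 2. Risk measured by $\mathrm{CoVaR}^=$

Let $Y=R_1$ be the chosen asset and $\sigma_1$ its standard deviation. Following Zalewska, put $q=\Sigma e_1/\sigma_1$ and $Q=\Sigma-qq^{\mathrm T}$. The first row and column of $Q$ vanish, and the remaining block $\widehat Q$ is positive definite, being a Schur complement. Write

$$
\widehat x=(x_i)_{i\ge2},\quad \widehat\mu=(\mu_i-\mu_1)_{i\ge2},\quad \widehat q=(q_i-\sigma_1)_{i\ge2},\quad \widehat E=E-\mu_1,\quad \|\widehat x\|^2=\widehat x^{\mathrm T}\widehat Q\widehat x,
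$$

$$
\alpha_C=\widehat\mu^{\mathrm T}\widehat Q^{-1}\widehat\mu,\quad \beta_C=\widehat\mu^{\mathrm T}\widehat Q^{-1}\widehat q,\quad \gamma_C=\widehat q^{\mathrm T}\widehat Q^{-1}\widehat q,\quad \delta=\sqrt{\gamma_C-\beta_C^2/\alpha_C}.
$$

Throughout, $(1,\dots,1)^{\mathrm T}$, $\mu$ and $q$ are linearly independent, so $\delta>0$. We take $\beta\in(0,1/2)$, denote the standard normal density and distribution function by $\varphi$ and $\Phi$, and put $b=-\Phi^{-1}(\beta)$.

For normal $R$ and the event $Y=\mu_1-a\sigma_1$ with $a>0$, the risk is $-x^{\mathrm T}\mu+a\,x^{\mathrm T}q+b\|\widehat x\|$. Zalewska's theorem says that if $\alpha_C(b^2-a^2\delta^2)>0$, then (1) has a unique solution, which is piecewise linear in $E$. The efficient portfolios are none of these solutions, those with $E\ge\mu_1$, or all of them.

## 3. Risk measured by CoVaR with a stress interval

The first assumption is that

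$$
R=\mu-qU+\varepsilon,
$$

where $\varepsilon\sim\mathcal N(0,Q)$ is independent of $U$, and $U$ has a density, mean $0$ and variance $1$. Thus $Y=\mu_1-\sigma_1U$. For normal $U$ this says exactly that $R\sim\mathcal N(\mu,\Sigma)$.

Fix $0<a\le a'\le\infty$, with $a$ finite, and define

$$
\mathrm{CoVaR}(x)=\mathrm{VaR}_\beta\big(x^{\mathrm T}R\mid a\le U\le a'\big),
$$

where $\mathrm{VaR}_\beta$ is minus the $\beta$-quantile. The choice $a'=a$ gives $\mathrm{CoVaR}^=$, and $a'=\infty$ gives $\mathrm{CoVaR}^\le$.

The second assumption concerns $a'>a$. We require that the stress event has positive probability and that the density of $U$ is nonincreasing and log-concave on $(a,a')$. This holds for normal, logistic and Laplace $U$, and for any log-concave law beyond its mode.

Let $W$ have the law of $U$ given the stress event, and let $Z\sim\mathcal N(0,1)$ be independent of $W$. For $v\ge0$ let $h(u,v)$ be the $(1-\beta)$-quantile of $uW+vZ$. Then

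$$
\mathrm{CoVaR}(x)=-x^{\mathrm T}\mu+h\big(x^{\mathrm T}q,\|\widehat x\|\big).\tag{2}
$$

For $v>0$ we have $h(u,v)=v\,\eta(u/v)$, where $\eta$ is defined by

$$
\mathbb E\,\Phi\big(rW-\eta(r)\big)=\beta.\tag{3}
$$

Put $\omega(r)=\eta(r)-r\eta'(r)$, and let $\kappa>0$ solve $\mathbb E\,\Phi(-\kappa W)=\beta$, so that $\eta(-\kappa)=0$. Define

$$
\Delta=a^2\alpha_C(\kappa^2-\delta^2),
$$

$$
\beta_W=\sup\{\beta'<1/2:\ \eta\text{ is convex on }[0,\infty)\text{ at every level }\beta\le\beta'\}.
$$

Note that $\Delta>0$ if and only if $\beta<\mathbb E\,\Phi(-\delta W)$. The level $\beta_W$ does not depend on $n$, $\mu$ or $\Sigma$. Finally, let

$$
u_E=\sigma_1+\frac{\beta_C}{\alpha_C}\widehat E,\qquad v_E=\frac{|\widehat E|}{\sqrt{\alpha_C}},\qquad \widehat d=\frac{\widehat Q^{-1}(\beta_C\widehat\mu-\alpha_C\widehat q)}{\alpha_C\,\delta},
$$

$$
\nu(u,v)=\inf_{\tau\ge0}h\big(u-\delta\tau,\sqrt{v^2+\tau^2}\big),\qquad s_\pm=\pm\,\nu\big(\pm\beta_C/\alpha_C,\ \alpha_C^{-1/2}\big)-1.
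$$

**Theorem 1.** *Let $a'>a$, and let $\beta\le1/6$ or, more generally, $\beta\le\beta_W$. For any given $E$, problem (1) with the risk (2) has a solution if and only if $\Delta>0$. The solution is then unique and equals*

$$
\widehat x(E)=\frac{\widehat E}{\alpha_C}\widehat Q^{-1}\widehat\mu+\tau\,\widehat d,\tag{4}
$$

*where $\tau$ is the only positive root of*

$$
\frac{\tau\,\omega(r)}{\sqrt{v_E^2+\tau^2}}=\delta\,\eta'(r),\qquad r=\frac{u_E-\delta\tau}{\sqrt{v_E^2+\tau^2}}.\tag{5}
$$

*It depends continuously on $E$. The minimal risk $g(E)=-E+\nu(u_E,v_E)$ is strictly convex and differentiable, and $g'$ maps $\mathbb R$ onto $(s_-,s_+)$. Moreover:*

1. *If $s_+\le0$, no portfolio is efficient.*
2. *If $s_-<0<s_+$, the efficient portfolios are the $x(E)$ with $E\ge E_*$, where $g'(E_*)=0$.*
3. *If $s_-\ge0$, the efficient portfolios are all the $x(E)$.*

*For $\Delta=0$ the infimum in (1) is $-E+\eta'(-\kappa)u_E$. For $\Delta<0$ it is $-\infty$.*

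The next theorem justifies the constant $1/6$ and shows that $\beta_W$ cannot be replaced by any larger number.

**Theorem 2.** *Let $a'>a$.*

1. *We always have $\beta_W\ge1/6$.*
2. *If $\beta_W<1/2$, there are levels $\beta>\beta_W$, arbitrarily close to $\beta_W$, at which (1) has more than one solution in some three-asset model with the same $W$ and with $\Delta>0$.*
3. *For normal returns, $a'=\infty$ and all large $a$, we have $\beta_W<0.27$.*

The proofs are in the Appendix, except for the last item, which is Example 3.

Zalewska's formulae are the case $a'=a$ of ours. There $\eta(r)=ar+b$, $\kappa=b/a$, and $\Delta$ is her constant. Equation (5) gives $\tau=a\delta|\widehat E|/\sqrt\Delta$, and $s_\pm=(a\beta_C-\alpha_C\pm\sqrt\Delta)/\alpha_C$. Her frontier has a corner at the portfolio consisting of the distressed asset alone. By Theorem 1, once $a'>a$ the corner disappears and that portfolio is never optimal.

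### 3.1. Example 1

Let $R$ be normal with

$$
\mu=(0,1,0)^{\mathrm T},\qquad q=(1,1,1-\delta)^{\mathrm T},\qquad \Sigma=qq^{\mathrm T}+\operatorname{diag}(0,1,1).\tag{6}
$$

Then $\alpha_C=1$, $\beta_C=0$ and $\gamma_C=\delta^2$. Take $\delta=1$, and put $\alpha=\Phi(-a)$ and $\alpha'=\Phi(-a')<\alpha$. The variable $\Phi(-W)$ is uniform on $[\alpha',\alpha]$. So for $\beta\le1/6$ there is exactly one optimal portfolio when $\beta<(\alpha+\alpha')/2$, and none otherwise.

### 3.2. Example 2

This example shows that under the assumptions of Theorem 1 the problem need not be convex. Let $R$ be normal, let $a'=\infty$, and let $w$ be the $\beta$-quantile of $W$. The distribution function $D$ of $W$ has $D''(w)<0$. Hence for small $t>0$

$$
\mathbb P(-W+tZ>-w)=\mathbb E\,D(w+tZ)=\beta+\tfrac12D''(w)t^2+o(t^2)<\beta.
$$

So $h(-1,t)<h(-1,0)$: adding independent noise lowers the risk. By homogeneity, $\partial_vh(u,1)<0$ for some $u<0$.

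Now take $0<\delta<\kappa$ and

$$
\mu=(0,1,0,0)^{\mathrm T},\qquad q=(1,u,1-\delta,1)^{\mathrm T},\qquad Q=\operatorname{diag}(0,1,1,1).
$$

Then $\Delta>0$. The portfolios $\widehat x=(1,0,t)^{\mathrm T}$ all have $E=1$, and their risk $-1+h(u,\sqrt{1+t^2})$ has a strict local *maximum* at $t=0$. This happens for every $a$ and every $\beta$.

### 3.3. Example 3

Let $R$ be normal and $a'=\infty$. Put $\lambda=1.397$ and $\xi=a(W-a)/\lambda-\lambda$. At the level $\beta=\mathbb E\,\Phi(\xi)$ we have $\xi=rW-\eta(r)$ with $r=a/\lambda$.

The density of $a(W-a)$ is proportional to $e^{-y-y^2/(2a^2)}$ on $y>0$. By dominated convergence, as $a\to\infty$,

$$
\beta\to\int_0^\infty\Phi(y/\lambda-\lambda)e^{-y}\,dy=\Phi(-\lambda)+\tfrac12e^{-\lambda^2/2}<0.0813+0.1885<0.27.
$$

The law of $\xi$ reweighted by $\varphi(\xi)$ converges, with all moments, to the law of $|Z|-\lambda$. Formula (8) below therefore gives

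$$
r^2\eta''(r)\to\lambda(1-2/\pi)-(2/\pi)^{3/2}<0.5077-0.5079<0.
$$

So $\beta_W<0.27$ for all large $a$.

## 4. Appendix: proofs & auxiliary results

From now on $a'>a$. The density of $W$ vanishes to the left of $a$, and is nonincreasing and log-concave on $(a,\infty)$. In particular it is bounded and has all moments. Each variable $uW+vZ$ has unique quantiles, so $h$ is jointly continuous in $(\beta,u,v)$.

### 4.1. Derivatives of $\eta$

For fixed $r$ put $\xi=rW-\eta(r)$ and $\mathbb E_*[\,\cdot\,]=\mathbb E[\,\cdot\,\varphi(\xi)]/\mathbb E\,\varphi(\xi)$. By the implicit function theorem $\eta$ is smooth. Differentiating (3) twice gives the sensitivity formulae of Gouriéroux et al. (2000) in the form

$$
\eta'=\mathbb E_*W\ge a,\qquad \eta''=-\mathbb E_*\big[(W-\eta')^2\xi\big].\tag{7}
$$

Hence

$$
\omega=-\mathbb E_*\xi,\qquad r^2\eta''=-\mathbb E_*\big[(\xi-\mathbb E_*\xi)^2\xi\big].\tag{8}
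$$

For $v>0$ we also have $\partial_uh=\eta'(u/v)$ and $\partial_vh=\omega(u/v)$.

**Lemma 1.** *At every level $\beta<1/2$:*

1. *$\omega(r)>0$ for $r\ge0$;*
2. *if $r\le0$ and $\omega(r)\ge0$, then $\eta''(r)>0$.*

*Proof.* At $r=0$ we have $\omega=b$ and $\eta''=b\operatorname{Var}W$, so both claims hold there.

Let $r>0$. The density $p$ of $\xi$ vanishes to the left of some point $-A$ and is nonincreasing to its right. Since $\int\Phi p=\beta<1/2$, we have $A>0$. Put

$$
\Gamma(w)=\frac{\Phi(w)-1/2}{\varphi(w)}=w+w^3\psi(w),\qquad \psi(w)=\sum_{j\ge0}\frac{w^{2j}}{(2j+3)!!}.\tag{9}
$$

The function $\psi$ is even and increases on $[0,\infty)$. So the odd function $\Gamma(w)-w\Gamma(A)/A$ is nonpositive on $(0,A)$ and nonnegative on $(A,\infty)$. The difference $p(w)-p(-w)$ has the same signs. Therefore

$$
\frac{\Gamma(A)}A\,\mathbb E_*\xi\le\mathbb E_*\Gamma(\xi)=\frac{\beta-1/2}{\mathbb E\,\varphi(\xi)}<0,
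$$

which is the first claim.

Let $r<0$ and $m=\omega(r)\ge0$. Now $\zeta=-\xi$ has a density that vanishes to the left of some point $-A$ and is nonincreasing to its right. By (8), $\mathbb E_*\zeta=m$ and $r^2\eta''=\mathbb E_*[(\zeta-m)^2\zeta]$. This is positive if $A\le0$, so let $A>0$. Put

$$
K(w)=(w+A)(w-m)(w-m-A)=(w-m)^2w-A(m+A)(w-m).
$$

Then $r^2\eta''=\mathbb E_*K(\zeta)$.

The function $J(c)=\int_{-A}^cK\varphi$ increases on $(-A,m)$, decreases on $(m,m+A)$ and then increases. On $(-A,m+A)$ the weight $j(w)=(w+A)(m+A-w)$ is positive and symmetric about $m/2$. Also $\varphi(m/2-t)\ge\varphi(m/2+t)$ for $t\ge0$. Hence

$$
J(m+A)=\int_{-A}^{m+A}(m-w)\,j(w)\varphi(w)\,dw\ge\frac m2\int_{-A}^{m+A}j\varphi.
$$

So $J(c)>0$ for all $c>-A$, except when $m=0$ and $c=A$.

The law of $\zeta$ is a mixture of uniform laws on intervals $(-A,c)$. Therefore $\eta''>0$ unless $\zeta$ is uniform on $(-A,A)$. That case would force $\beta=1/2$. ∎

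### 4.2. A lemma about third moments

**Lemma 2.** *Let $f$ be a density such that $f/\varphi$ is log-concave. Its variance $s^2$ and third central moment $c_3$ satisfy $c_3\le\sqrt{3/8}\;s^2$.*

*Proof.* Consider first $Z$ conditioned on $Z\ge z$. Its mean is $m=\varphi(z)/\Phi(-z)$. With $\ell=m-z$ and $P=m\ell\in(0,1)$, its variance is $V=1-P$ and its third central moment is $m(\ell^2-V)$. Put

$$
L=m(\ell^2-V)/V,\qquad k=m+L=m\ell^2/V.
$$

Differentiating in $z$ gives $m'=P$, $\ell'=-V$ and $V'=-LV$. Since $\ell+k=k/P$, we get

$$
L'=k(\ell-2V/\ell+L)-P=Lk/P-2P.
$$

We have $L\to0$ as $z\to\pm\infty$. At $+\infty$ this is because $z(Z-z)$, given $Z\ge z$, converges with all moments to an exponential variable. So it suffices to bound $L$ at its critical points.

At such a point $Lk=2P^2$. Together with $(k-L)k=P^2/V$ this gives

$$
L^2=\frac{4P^2(1-P)}{3-2P}=\frac38-\frac{(4P-3)^2(2P+1)}{8(3-2P)}\le\frac38.
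$$

For general $f$ we count sign changes, a method used by Karlin and Novikoff (1963) and Eskenazis et al. (2018). By Brascamp and Lieb (1976), log-concavity of $f/\varphi$ implies $s^2\le1$. As $V$ takes every value in $(0,1)$, some translate $\tilde f$ of one of the densities above has the same mean and variance as $f$. If $s=1$, we take a translate of $\varphi$.

Let $w_0\ge-\infty$ be the left end of the support of $\tilde f$. On $(w_0,\infty)$ the ratio $f/\tilde f$ is log-concave, so the set where it exceeds $1$ is an interval $I$.

Suppose that $w_0$ is finite and $I$ is nonempty with finite ends $w_1,w_2$. Then almost everywhere

$$
(w-w_0)(w-w_1)(w-w_2)\big(\tilde f(w)-f(w)\big)\ge0.
$$

Integration gives $c_3(f)\le c_3(\tilde f)$. In every other case the same inequality holds with a nonzero polynomial of degree at most two. The integral then vanishes, so $f=\tilde f$ almost everywhere. ∎

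### 4.3. Convexity of $\eta$ on the positive half-line

**Lemma 3.** *If $\beta\le1/6$ and $r>0$, then $\eta''(r)>0$.*

This proves the first item of Theorem 2.

*Proof.* Let $p$ and $A>0$ be as in the first part of the proof of Lemma 1. Let $p_*=p\varphi/\int p\varphi$. The mean of $p_*$ is $-M$, where $M=\omega(r)\in(0,A)$. Suppose that $\eta''(r)\le0$, that is,

$$
\int(w+M)^2\,w\,p_*(w)\,dw\ge0.\tag{10}
$$

*Step 1.* The left side of (10) is $c_3-Ms^2$, with the moments taken under $p_*$. Lemma 2 gives $M\le\sqrt{3/8}<0.62$.

*Step 2.* We show that

$$
(w-M)^2\varphi(w)\ge1.23\,M\int_M^w(t-M)\varphi(t)\,dt\qquad\text{for }M<w\le A.\tag{11}
$$

Let $f(y)=p_*(y-M)/p_*(-M)$. Since $p_*$ has mean $-M$,

$$
T:=\int_0^\infty yf(y)\,dy=\int_0^\infty yf(-y)\,dy.
$$

Let $X_\pm$ have the densities $yf(\pm y)/T$ on $y>0$. Then (10) reads

$$
\mathbb E(X_+^2-MX_+)\ge\mathbb E(X_-^2+MX_-).\tag{12}
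$$

The function $f(y)e^{y^2/2}$ is log-concave and equals $1$ at $0$. It is therefore at most $1$ on one of the two half-lines, and so $T\le1$.

The ratio of the density of $X_+$ to the density $ye^{-y^2/2}$ is log-concave and starts from $1/T\ge1$. So it is at least $1$ on an initial interval and below $1$ afterwards. Thus $X_+$ is stochastically smaller than a variable with density $ye^{-y^2/2}$, and

$$
\mathbb E(X_+^2-MX_+)\le\int_0^\infty(y^2-My)^+\,ye^{-y^2/2}\,dy\le2-M\sqrt{\frac\pi2}+\frac{M^4}{12}\le2-1.23M.
$$

On $(0,A-M)$ the density of $X_-$ is $y\varphi(y+M)$ times a nondecreasing function. So $X_-$ is stochastically larger than a variable with density proportional to $y\varphi(y+M)$ on $(0,w-M)$. Using

$$
\big(y^2\varphi(y+M)\big)'=(2-y^2-My)\,y\,\varphi(y+M),
$$

we obtain

$$
\mathbb E(X_-^2+MX_-)\ge2-\frac{(w-M)^2\varphi(w)}{\int_M^w(t-M)\varphi(t)\,dt}.
$$

These two bounds and (12) give (11).

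*Step 3.* With $\psi$ from (9), put $k=\min\{\psi(A),\,0.43/M\}$ and $\theta=1-kM^2$. Define

$$
\Lambda(w)=\frac{\Phi(w)-1/6}{\varphi(w)}-\theta(w+M)-k(w+M)^2w.
$$

By $\beta\le1/6$ and (10), we have $\int\Lambda p_*\le0$. We will show that this integral is positive. Separating even and odd parts,

$$
\Lambda(w)=\Lambda_0(w)+w^3\big(\psi(w)-k\big),\qquad \Lambda_0(w)=\frac{\sqrt{2\pi}}3e^{w^2/2}-M-kM(2w^2-M^2).
$$

(a) *$\Lambda_0>0$ everywhere.* The expression is affine in $k$, so it suffices to check $k=0$ and $k=0.43/M$. The first case follows from $\sqrt{2\pi}/3>0.62$. For the second, the tangent bound $e^y\ge e^{0.73}(0.27+y)$ gives

$$
\frac{\sqrt{2\pi}}3e^{w^2/2}\ge0.46+0.86w^2>M-0.43M^2+0.86w^2.
$$

(b) *$\Lambda(w)>0$ for $w\ge A$.* This follows from (a) and $\psi(w)\ge k$.

(c) *$\Lambda(-w)>0$ for $0<w<A$.* This follows from (a) if $\psi(w)\le k$. Otherwise $k=0.43/M>0.69$ and $\theta>0.73$. Since $\psi(1.7)<0.65$, we then have $w>1.7$. Now

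$$
\varphi(w)\Lambda(-w)+\tfrac16=\Phi(-w)+\theta(w-M)\varphi(w)+kw(w-M)^2\varphi(w).\tag{13}
$$

For $1.7<w\le2.3$ the right side is at least $\Phi(-2.3)+B(w)$, where

$$
B(w)=(w-0.62)\,\varphi(w)\,\big[0.73+0.69\,w(w-0.62)\big].
$$

On this interval the bracket exceeds its own second derivative $1.38$, so $B$ is log-concave. Its minimum is therefore at an endpoint. We have $B(1.7)>0.2$, $B(2.3)>0.161$ and $\Phi(-2.3)>0.01$. So the right side of (13) exceeds $0.17$.

For $w>2.3$, inequality (11) shows that the last term of (13) alone is at least

$$
0.43\cdot1.23\cdot2.3\int_{0.62}^{2.3}(t-0.62)\varphi(t)\,dt>1.216\cdot0.141>0.17.
$$

As $0.17>1/6$, this proves (c). The numerical bounds use the following table values.

| $w$ | 0.62 | 1.7 | 2.3 |
|---|---|---|---|
| $\varphi(w)$ | 0.32918 | 0.09405 | 0.02833 |
| $\Phi(w)$ | 0.73237 | 0.95543 | 0.98928 |

Finally, $p_*(-w)\ge p_*(w)$ on $(0,A)$. By (a), (b) and (c),

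$$
\int\Lambda p_*=\int_0^A\Big[\Lambda(-w)\big(p_*(-w)-p_*(w)\big)+2\Lambda_0(w)p_*(w)\Big]dw+\int_A^\infty\Lambda p_*>0.
$$

This is a contradiction. ∎

### 4.4. A convex minorant of the risk

Since $\omega'=-r\eta''$, Lemma 1 shows that $\omega'>0$ at every zero of $\omega$. So $\omega$ has at most one zero $r_0$; put $r_0=-\infty$ if there is none. Then $\omega>0$ to the right of $r_0$ and $\omega<0$ to its left. From $\omega(-\kappa)=\kappa\eta'(-\kappa)>0$ we get $r_0<-\kappa$. Let

$$
\Omega=\{(u,v):v>0,\ u/v>r_0\}.
$$

This open convex cone is exactly the set where $v>0$ and $\partial_vh>0$.

**Lemma 4.** *Let $\beta\le\beta_W$. Then $\eta$ is strictly convex on $(r_0,\infty)$. There is a continuous convex function $\tilde h\le h$ on $\mathbb R\times[0,\infty)$ which equals $h$ on $\Omega$ and is nondecreasing in each variable.*

*Proof.* By Lemma 1, $\eta''>0$ on $(r_0,0]$. On $[0,\infty)$ the function $\eta$ is convex by the definition of $\beta_W$, and by continuity in $\beta$ when $\beta=\beta_W$.

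It is also analytic on $(0,\infty)$. Indeed, let $(r,t)$ range over a small complex neighbourhood of a real point with $r>0$. The numbers $rw-t$ with $w\ge a$ lie in the union of a bounded set and the sector $|\arg z|\le\pi/8$, where $\Phi$ is bounded. So $\mathbb E\,\Phi(rW-t)$ is holomorphic, and the analytic implicit function theorem applies. As $\eta''(0)>0$, the zeros of $\eta''$ in $(0,\infty)$ are isolated. This gives strict convexity.

If $r_0=-\infty$, take $\tilde h=h$. Otherwise let $\tilde\eta=\eta$ on $[r_0,\infty)$ and $\tilde\eta(r)=r\eta'(r_0)$ for $r<r_0$. Because $\omega(r_0)=0$, this continues $\eta$ by its tangent, so $\tilde\eta$ is convex and increasing. For $r<r_0$ we have $(\eta/r)'=-\omega/r^2>0$. Hence $\eta(r)/r<\eta'(r_0)$, that is, $\eta(r)>\tilde\eta(r)$.

The perspective $\tilde h(u,v)=v\tilde\eta(u/v)$ is convex, and $\partial_v\tilde h=\max\{\omega(u/v),0\}$. It equals $h$ for $u\ge r_0v$ and $u\eta'(r_0)$ otherwise, so it extends continuously to $v=0$. ∎

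### 4.5. Reduction to one variable

This subsection holds at every level $\beta<1/2$. A direct calculation gives $\|\widehat d\|=1$ and $\widehat d^{\mathrm T}\widehat\mu=0$. The feasible portfolios are

$$
\widehat x=\frac{\widehat E}{\alpha_C}\widehat Q^{-1}\widehat\mu+y,\qquad y^{\mathrm T}\widehat\mu=0.
$$

For these,

$$
\|\widehat x\|^2=v_E^2+\|y\|^2,\qquad x^{\mathrm T}q=\sigma_1+\widehat x^{\mathrm T}\widehat q=u_E-\delta\,y^{\mathrm T}\widehat Q\widehat d\ \ge\ u_E-\delta\|y\|.
$$

Equality holds exactly when $y=\|y\|\widehat d$. Since $h$ is strictly increasing in $u$, problem (1) is equivalent, through (4), to minimizing

$$
F(\tau)=h\big(u_E-\delta\tau,\sqrt{v_E^2+\tau^2}\big),\qquad\tau\ge0.
$$

By homogeneity and continuity, $F(\tau)/\tau\to\eta(-\delta)$ as $\tau\to\infty$, locally uniformly in $(\beta,\delta,u_E,v_E)$. For $\delta>\kappa$ the limit is negative, so $F$ is unbounded below. For $0\le\delta<\kappa$ it is positive, and compactness gives the following.

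**(C)** *For $0\le\delta<\kappa$ the minimum of $F$ is attained and is continuous in $(\beta,\delta,u_E,v_E)$. If these parameters converge to a point where the minimizer is unique, then all minimizers converge to it.*

Next, for $\delta>0$ the point $\tau=0$ is never a minimizer. If $v_E>0$, then $F'(0)=-\delta\eta'(u_E/v_E)<0$.

If $v_E=0$, then $u_E=\sigma_1>0$. Let $w_\beta=h(1,0)>0$. The function $S(w)=\mathbb P(W>w)$ is Lipschitz, and $S'(w_\beta)<0$. For any $c>0$ and all small $t>0$, dominated convergence gives

$$
\mathbb P(W+tZ>w_\beta+ct)=\mathbb E\,S\big(w_\beta+t(c-Z)\big)=\beta+cS'(w_\beta)t+o(t)<\beta.
$$

Hence $h(1,t)\le w_\beta+o(t)$, and so $F(\tau)\le F(0)-\delta w_\beta\tau+o(\tau)$.

Every minimizer is therefore a positive root of $F'(\tau)=0$, which is equation (5).

### 4.6. Proof of Theorem 1

By Lemma 3 it suffices to treat $\beta\le\beta_W$. The case $\Delta<0$ was settled in Section 4.5. Let $\Delta>0$, so that a minimizer exists.

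*Every root of (5) is optimal.* Define $\tilde F$ as $F$, with $\tilde h$ in place of $h$. By Lemma 4, $\tilde F$ is convex and $\tilde F\le F$. At a positive root $\tau$ of (5) we have $\omega(r)>0$, because $\delta\eta'(r)>0$. The corresponding point therefore lies in $\Omega$, and $\tilde F=F$ near $\tau$. So $\tilde F'(\tau)=0$. Hence $\tau$ minimizes $\tilde F$, and therefore also $F$.

In particular $\min\tilde F=\min F$. The inequality of Section 4.5 then gives

$$
g(E)\le-E+\tilde h\big(x^{\mathrm T}q,\|\widehat x\|\big)\quad\text{for every feasible }x.\tag{14}
$$

*Uniqueness and strict convexity.* Let $x\ne x'$ be optimal for the returns $E$ and $E'$, which may be equal. Their points $(u,v)=(x^{\mathrm T}q,\|\widehat x\|)$ and $(u',v')$ lie in $\Omega$. Denote averages by bars. By (14) and Lemma 4,

$$
g(\bar E)+\bar E\le\tilde h\Big(\bar u,\tfrac12\|\widehat x+\widehat x'\|\Big)\le h(\bar u,\bar v)\le\frac{h(u,v)+h(u',v')}2=\frac{g(E)+g(E')}2+\bar E.
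$$

Since $\partial_vh>0$ on $\Omega$, equality in the second inequality forces $\widehat x'=c\,\widehat x$ with $c=v'/v$. Since $\eta$ is strictly convex on $(r_0,\infty)$, equality in the third forces $u'=cu$. But $u=\sigma_1+\widehat x^{\mathrm T}\widehat q$, and likewise for $u'$. The two equalities together would give $\sigma_1=c\sigma_1$, and hence $x=x'$. Therefore

$$
g(\bar E)<\tfrac12\big(g(E)+g(E')\big).
$$

For $E=E'$ this is impossible, so the solution is unique. Hence so is the positive root of (5). By (C), both $x(E)$ and $g$ are continuous. The last inequality then shows that $g$ is strictly convex.

*The frontier.* As $\tau>0$, we have $\widehat x(E)\ne0$. So the risk of $\widehat x(E)+(E'-E)\widehat Q^{-1}\widehat\mu/\alpha_C$ is a smooth function of $E'$ near $E$. It majorizes the convex function $g$ and touches it at $E$. Hence $g$ is differentiable.

The function $\nu$ is continuous and positively homogeneous, so $g(E)/E\to s_\pm$ as $E\to\pm\infty$. Thus $g'$ is an increasing bijection of $\mathbb R$ onto $(s_-,s_+)$.

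Only the portfolios $x(E)$ can be efficient. Such a portfolio is efficient exactly when $g(E')>g(E)$ for all $E'>E$, that is, when $g'(E)\ge0$. This gives the three cases.

*The case $\Delta=0$.* Now $\delta=\kappa$. Put $c=\eta'(-\kappa)>0$, $u=u_E-\kappa\tau$ and $v=\sqrt{v_E^2+\tau^2}$. As $\tau\to\infty$ we have $u/v\to-\kappa$ and $u+\kappa v\to u_E$. Since $\eta(-\kappa)=0$, it follows that $F(\tau)=v\eta(u/v)\to cu_E$.

The tangent plane of $\tilde h$ at $(-\kappa,1)\in\Omega$ gives

$$
F(\tau)\ge c(u+\kappa v)=cu_E+c\kappa(v-\tau)\ge cu_E.
$$

So $\inf F=cu_E$. A minimizer would solve (5), and hence give a point of $\Omega$. It would also make both inequalities equalities. By strict convexity of $\eta$, the first equality gives $u+\kappa v=0$. The second gives $v_E=0$, and then $u+\kappa v=u_E=\sigma_1>0$. Hence there is no minimizer. ∎

### 4.7. Proof of Theorem 2

Only the second item remains. Use the parameters (6) with the given $U$, and take $E=0$. Then $F(\tau)=h(1-\delta\tau,\tau)$. Under the substitution $r=1/\tau-\delta$, optimal portfolios correspond to minimizers of

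$$
\frac{\eta(r)}{r+\delta},\qquad r>-\delta.
$$

At any minimizer the graph of $\eta$ touches a line from above, so $\eta''(r)\ge0$ there.

At the level $\beta_W$, write the tangent to $\eta$ at $r_1=-\kappa/2$ as $\eta'(r_1)(r+\delta_0)$. By Lemma 4, $-\kappa<-\delta_0<r_1$, and $r_1$ is the unique minimizer for $\delta=\delta_0$. By (C), at all levels close enough to $\beta_W$ we still have $\delta_0<\kappa$, and all minimizers for $\delta_0$ are negative.

By the definition of $\beta_W$, there are such levels $\beta>\beta_W$, arbitrarily close to $\beta_W$, at which $\eta$ is not convex on $[0,\infty)$. Fix one of them.

Suppose that the minimizer $r(\delta)$ is unique for every $\delta\in(0,\delta_0]$. By (C) it is continuous in $\delta$. For $\delta=0$ the function $F(\tau)=h(1,\tau)$ is strictly increasing, by Lemma 1. So (C) gives $\tau\to0$, that is, $r(\delta)\to\infty$, as $\delta\to0$.

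Since $r(\delta_0)<0$, the function $r(\delta)$ takes every positive value. Then $\eta''\ge0$ on $(0,\infty)$, a contradiction. So uniqueness fails for some $\delta\in(0,\delta_0]$, and for this $\delta$ we have $\Delta>0$. ∎

### 4.8. Additional remarks

The proof shows that $F'$ has a single positive zero when $\Delta>0$ and $\beta\le\beta_W$. The optimal portfolio can therefore be found by bisection in one variable, for any number of assets.

Suppose that $\beta\le\beta_W$ and that no asset is negatively correlated with $Y$. Then $x^{\mathrm T}q\ge0$ for all $x\ge0$, so $h=\tilde h$ at these portfolios. With short-selling forbidden, the problem is then a convex program.

## 5. Future research

The infimum of $\beta_W$ over all admissible $W$ lies between $1/6$ and $0.27$, and its exact value remains open. Does Theorem 1 hold for multivariate Student returns, where the residuals are not independent of the chosen asset? What remains of it when several assets are in distress at once?

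## References

Adrian, T., Brunnermeier, M. K., 2016. CoVaR. *American Economic Review* 106, 1705–1741.

Brascamp, H. J., Lieb, E. H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 366–389.

Capponi, A., Rubtsov, A., 2022. Systemic risk-driven portfolio selection. *Operations Research* 70, doi:10.1287/opre.2021.2234.

Eskenazis, A., Nayar, P., Tkocz, T., 2018. Sharp comparison of moments and the log-concave moment problem. arXiv:1801.07597.

Framstad, N. C., 2011. Portfolio separation properties of the skew-elliptical distributions, with generalizations. *Statistics & Probability Letters* 81, 1862–1866.

Framstad, N. C., 2026. Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation. arXiv:2610.11822.

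Girardi, G., Ergün, A. T., 2013. Systemic risk measurement: multivariate GARCH estimation of CoVaR. *Journal of Banking & Finance* 37, 3169–3180.

Gouriéroux, C., Laurent, J.-P., Scaillet, O., 2000. Sensitivity analysis of values at risk. *Journal of Empirical Finance* 7, 225–245.

Jaworski, P., Zalewska, A., 2024. Portfolio selection based on modified CoVaR in Gaussian framework. *Mathematics* 12.

Karlin, S., Novikoff, A., 1963. Generalized convex inequalities. *Pacific Journal of Mathematics* 13, 1251–1279.

Mainik, G., Schaanning, E., 2014. On dependence consistency of CoVaR and some other systemic risk measures. *Statistics & Risk Modeling* 31, 49–77.

Markowitz, H., 1952. Portfolio selection. *Journal of Finance* 7, 77–91.

Pang, X., Zhu, S., Cui, X., Ma, J., 2022. Systemic risk of optioned portfolios: controllability and optimization. arXiv:2209.04685.

Simaan, Y., 1993. Portfolio selection and asset pricing—three-parameter framework. *Management Science* 39, 568–577.

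Zalewska, A. P., 2017. CoVaR-based portfolio selection. arXiv:1703.01465.

Zalewska, A., 2018. On peculiarities of CoVaR-based portfolio selection. *Applicationes Mathematicae* 45, 181–197.
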